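# Accelerated Projection and Near-Contraction Methods for Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Projection and contraction methods never increase the distance to any solution, but their standard residual bounds are of order $N^{-1/2}$ after $N$ iterations. Anchored methods reach the order $N^{-1}$, but can increase that distance by an arbitrarily large factor. This paper quantifies the trade-off. Call a method $\delta$-contractive if no iterate is more than $1+\delta$ times as far from any solution as any earlier iterate. Let $0<\delta\le1$, and consider monotone $L$-Lipschitz variational inequalities with a solution within distance $R$ of the starting point. We give a $\delta$-contractive method with a short recurrence whose last iterate has residual $O(LR/(N\sqrt\delta))$. For $N\ge\delta^{-3/2}$ and dimension at least $4\delta^{-1/2}$, we prove that this order is optimal among deterministic $\delta$-contractive methods that are local, meaning that they evaluate the mapping only within a fixed number of forward step lengths of their iterates. For $\delta=0$, such methods cannot beat the order $N^{-2/3}$ uniformly in the dimension. The results also hold for fixed points of nonexpansive mappings.

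**Keywords**—Variational inequality problems, Projection and contraction methods, Fejér monotonicity, Acceleration, Lower complexity bounds.

## 1. INTRODUCTION

Given a closed convex set $\Omega\subseteq\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem VIP$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\Omega. \tag{1}$$

For $\Omega=\mathbb R^n$ this is the equation $F(x)=0$. If also $F=I-T$, it is the fixed point problem for $T$. We write $\Omega^*$ for the solution set.

Projection and contraction methods [1–3] are built on a *profitable direction* $g(x)$, which satisfies

$$\langle g(x),x-x^*\rangle\ge\varphi(x)\ge0,\qquad\forall x^*\in\Omega^*,$$

for a computable error measure $\varphi$. A suitable step along $-g(x)$ approaches all solutions at once, so the iterates are Fejér monotone. Han [4] sought to combine this property with the speed of conjugate gradient methods. He used the directions $d_k=g(x^k)+\beta_kd_{k-1}$, which are related to the deflected subgradients of [5]. He proved that contraction is preserved and observed faster convergence in experiments. He also singled out the choice of the vector added to $g$ as the main design problem. This raises a general question: how much speed can memory add to a method that must keep approaching every solution?

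The last-iterate residual of the extragradient method is of order $N^{-1/2}$ [6,7]. Halpern's iteration and its descendants attain the order $N^{-1}$ [8–12], which is optimal [13]; see [14,15] for recent developments. Anchoring, however, gives up contraction.

AN ILLUSTRATIVE EXAMPLE. Let $T$ be the rotation of the plane through an angle $\vartheta\in(0,\pi)$, so that $x^*=0$. Halpern's iteration $x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}Tx^k$ gives

$$\|x^k\|=\frac{|\sin((k+1)\vartheta/2)|}{(k+1)\sin(\vartheta/2)}\,\|x^0\|.$$

If $(k+1)\vartheta$ is close to $2\pi$, the method almost reaches the solution and then leaves it. The ratio $\|x^{k+1}\|/\|x^k\|$ can be arbitrarily large.

To measure this effect, we call a sequence *$\delta$-contractive* if

$$\|x^j-x^*\|\le(1+\delta)\|x^i-x^*\|,\qquad\forall\,i<j,\quad\forall x^*\in\Omega^*. \tag{2}$$

The factor is not allowed to accumulate over the iterations. The case $\delta=0$ is Fejér monotonicity.

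We show that acceleration is compatible with (2) for every $\delta\in(0,1]$. Let $F$ be monotone and $L$-Lipschitz, and let $R\ge\operatorname{dist}(x^0,\Omega^*)$. Our method adds to the profitable direction a negative multiple of a running average of earlier profitable directions. It satisfies (2), and its residual is

$$O\!\left(LR\,\min\Big\{\frac1{\sqrt N},\ \frac1{N\sqrt\delta}\Big\}\right).$$

Conversely, in sufficiently high dimension, every deterministic local $\delta$-contractive method has worst-case residual at least a constant multiple of

$$LR\,\min\Big\{\frac1{N^{2/3}},\ \frac1{N\sqrt\delta}\Big\}.$$

Locality is defined in Section 5. It allows unlimited memory and any number of nearby trial points. The two bounds agree for $N\ge\delta^{-3/2}$. We do not determine the optimal order for smaller $N$ or for $\delta=0$.

Among earlier lower bounds, that of [6] concerns stationary linear recurrences, and those of [13,15] impose no contraction. Safeguards for fast fixed point methods are studied in [16,17], and transient growth of accelerated gradient methods in [18]. Between restarts our method is a Halpern iteration. Restarted Halpern iterations have been used to obtain linear convergence [13,19]; here the restart test measures the bending of the path and serves to enforce (2). We know of no earlier result giving the dependence of the optimal rate on $\delta$.

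Section 2 collects definitions and two elementary lemmas. Section 3 presents and analyzes the method, and Section 4 supplies directions for it. Section 5 proves the lower bound, and Section 6 concludes. We always assume $\Omega^*\ne\emptyset$.

## 2. PRELIMINARIES

We write $P_\Omega$ for the projection onto $\Omega$, $N_\Omega$ for the normal cone, and $\mathbb B(x,r)$ for a closed ball.

**Definitions.**

(a) A set-valued mapping $A$ is *monotone* if $\langle g-g',y-y'\rangle\ge0$ whenever $g\in A(y)$ and $g'\in A(y')$.

(b) For $h>0$, a mapping $F$ is *$h$-cocoercive* on a set $Y$ if
$$\langle F(x)-F(y),x-y\rangle\ge h\|F(x)-F(y)\|^2,\qquad\forall x,y\in Y.$$
Equivalently, $I-2hF$ is nonexpansive on $Y$. Such an $F$ is monotone and $(1/h)$-Lipschitz.

(c) For an $L$-Lipschitz mapping $F$, put $\beta=1/(8L)$. The *residual* of (1) is
$$r(x)=\beta^{-1}\|x-P_\Omega[x-\beta F(x)]\|.$$
For $\Omega=\mathbb R^n$ it equals $\|F(x)\|$.

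The first lemma says that a small error in direction causes only a quadratically small loss of contraction. This is the source of the square root in our bounds.

**Lemma 2.1.** *Let $g\neq0$, $\alpha>0$ and $0\le s<1$. If $\langle g,x'-z\rangle\ge0$ and $\|\alpha(x-x')-g\|\le s\|g\|$, then*
$$(1-s^2)\|x'-z\|^2\le\|x-z\|^2.$$

**Proof.** The vector $u=x-x'$ makes an acute angle with $g$ whose sine is at most $s$. Splitting $u$ along and across $g$ gives $\langle u,x'-z\rangle\ge-s\|u\|\|x'-z\|$. Hence
$$\|x-z\|^2\ge\|x'-z\|^2-2s\|u\|\|x'-z\|+\|u\|^2\ge(1-s^2)\|x'-z\|^2.\qquad∎$$

Kirszbraun's theorem [20] states that a nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. The following consequence is standard in operator interpolation [21].

**Lemma 2.2.** *Let $F$ be $h$-cocoercive on $Y\subseteq\mathbb R^n$, and let $z$ satisfy*
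$$\langle F(y),y-z\rangle\ge h\|F(y)\|^2,\qquad\forall y\in Y. \tag{3}$$
*Then some $h$-cocoercive mapping on $\mathbb R^n$ agrees with $F$ on $Y$ and vanishes at $z$.*

**Proof.** By (3), the mapping $T=I-2hF$ remains nonexpansive on $Y\cup\{z\}$ when we put $Tz=z$. Extend $T$ and take $(I-T)/(2h)$. ∎

## 3. METHODS AND CONVERGENCE

Let $A$ be a monotone mapping with $A^{-1}(0)=\Omega^*$. Suppose that at the iterate $x^k$ we can compute a vector $g_k$ such that

$$g_k\in A(y^k),\qquad y^k=x^k-g_k+\xi_k,\qquad\|\xi_k\|\le\tfrac14\min\{\|g_k\|,\|g_k-g_{k-1}\|\}, \tag{4}$$

where $g_{-1}=0$. This strengthens a relative error criterion of the type used in [22]. Section 4 shows how to satisfy it. Since $\langle g_k,y^k-x^*\rangle\ge0$, the direction $g_k$ is profitable:

$$\langle g_k,x^k-x^*\rangle\ge\tfrac34\|g_k\|^2,\qquad\forall x^*\in\Omega^*. \tag{5}$$

**Algorithm 3.1. A Class of Near-Contraction Methods.**

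Step 0. Choose $x^0\in\mathbb R^n$ and $\delta\in(0,1]$. Put $\omega=\sqrt\delta/5$, $p_{-1}=0$ and $k=0$.

Step 1. Compute $g_k$ satisfying (4). If $g_k=0$, stop.

Step 2. If $\|g_k-2p_{k-1}\|>\omega\|g_k\|$, put $m_k=0$. Otherwise put $m_k=m_{k-1}+1$.

Step 3. Put
$$p_k=\frac{m_kp_{k-1}+g_k}{m_k+2},\qquad d_k=g_k-p_k,\qquad x^{k+1}=x^k-d_k.$$

Step 4. Increase $k$ by one and return to Step 1.

**Remarks.** The method needs neither $R$ nor the number of iterations. If $g_k=0$, then $x^k=y^k\in\Omega^*$, and we regard the sequence as constant from then on. In the proofs we may therefore assume $g_k\ne0$.

An index $a$ with $m_a=0$ is called a *restart*; the index $0$ is one. A *cycle* consists of a restart and all following indices before the next restart. Steps 2 and 3 give

$$g_k-2p_k=\frac{m_k}{m_k+2}(g_k-2p_{k-1}),\qquad\|g_k-2p_k\|\le\omega\|g_k\|. \tag{6}$$

Since $\omega\le1/5$, it follows that

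$$\tfrac25\|g_k\|\le\|p_k\|\le\tfrac35\|g_k\|,\qquad\|d_k\|\le\tfrac35\|g_k\|. \tag{7}$$

Moreover, $(m_k+1)p_k=m_kp_{k-1}+d_k$. If $k$ belongs to the cycle starting at $a$, summation gives

$$x^a-x^{k+1}=(m_k+1)p_k. \tag{8}$$

We first show that contraction is exact when it is measured from a restart.

**Lemma 3.1.** *If $a,\dots,a+\ell-1$ belong to the cycle starting at $a$, then for every $x^*\in\Omega^*$,*
$$\|x^{a+\ell}-x^*\|^2\le\|x^a-x^*\|^2-\frac{\ell^2}3\min_{a\le k<a+\ell}\|p_k\|^2.$$

**Proof.** Let $k=a+m$ with $0\le m<\ell$. By (8),
$$x^{k+1}=\frac{x^a+(m+1)(x^k-g_k)}{m+2},\qquad x^a-(x^k-g_k)=(m+2)p_k.$$
By (5), $\|x^k-g_k-x^*\|\le\|x^k-x^*\|$. Therefore
$$\|x^{k+1}-x^*\|^2\le\frac{\|x^a-x^*\|^2+(m+1)\|x^k-x^*\|^2}{m+2}-(m+1)\|p_k\|^2.$$
With $\Delta_m=\|x^a-x^*\|^2-\|x^{a+m}-x^*\|^2$, this reads
$$(m+2)\Delta_{m+1}\ge(m+1)\Delta_m+(m+1)(m+2)\|p_{a+m}\|^2.$$
Sum over $m<\ell$ and use $\sum_{m<\ell}(m+1)(m+2)=\ell(\ell+1)(\ell+2)/3$. ∎

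**THEOREM 3.2.** *The sequence generated by Algorithm 3.1 is $\delta$-contractive.*

**Proof.** Let $i\le k$ belong to the cycle starting at $a$, and put $\psi=5\omega/2\le1/2$. For $a<l\le k$, Step 2 and (7) give
$$\|p_l-p_{l-1}\|=\frac{\|g_l-2p_{l-1}\|}{m_l+2}\le\frac{\psi}{m_l+2}\|p_l\|.$$
Consequently,
$$\|p_{l-1}-p_k\|+\|p_k\|\le\Big(1+\frac\psi{m_l+2}\Big)\big(\|p_l-p_k\|+\|p_k\|\big).$$
If $i>a$, we obtain

$$\|p_{i-1}-p_k\|\le\Big[\prod_{l=i}^k\Big(1+\frac\psi{m_l+2}\Big)-1\Big]\|p_k\|\le\psi\,\frac{k+1-i}{m_i+2}\,\|p_k\|. \tag{9}$$

The last inequality holds because the bracket is convex in $\psi\ge0$, vanishes at $\psi=0$, and equals $(k+1-i)/(m_i+2)$ at $\psi=1$.

By (8), $x^i-x^{k+1}=(k+1-i)p_k+m_i(p_k-p_{i-1})$, where the last term vanishes if $i=a$. Thus

$$\Big\|\frac{x^i-x^{k+1}}{k+1-i}-p_k\Big\|\le\psi\|p_k\|. \tag{10}$$

Together with (6) and (7), this yields
$$\Big\|\frac{2(x^i-x^{k+1})}{k+1-i}-g_k\Big\|\le4\omega\|g_k\|.$$
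Also, $\langle g_k,x^{k+1}-x^*\rangle\ge0$ by (5) and (7). Lemma 2.1 therefore gives
$$(1-\tfrac{16}{25}\delta)\|x^{k+1}-x^*\|^2\le\|x^i-x^*\|^2.$$
We have $1-\frac{16}{25}\delta\ge(1+\delta)^{-2}$ on $[0,1]$, since this holds at the endpoints and the right side is convex. Hence (2) holds when $i$ and $j-1$ lie in the same cycle.

Otherwise, let $a'$ be the first restart after $i$. Repeated use of Lemma 3.1, followed by the case just proved, gives
$$\|x^j-x^*\|\le\|x^{a'}-x^*\|\le(1+\delta)\|x^i-x^*\|.\qquad∎$$

Long cycles reduce the distance to the solutions by Lemma 3.1. We next show that every restart reduces a quantity comparable to $\|g_k\|^2$. Put
$$E_k=\|p_k\|^2+\|d_k\|^2+4\|\xi_k\|^2=\tfrac12\|g_k\|^2+\tfrac12\|g_k-2p_k\|^2+4\|\xi_k\|^2.$$
By (4), (6) and (7),

$$\tfrac12\|g_k\|^2\le E_k\le\tfrac45\|g_k\|^2\le5\|p_k\|^2. \tag{11}$$

**Lemma 3.3.** *For $k\ge1$ we have $E_{k-1}\ge E_k$. If $k$ is a restart, then $E_{k-1}\ge(1+\delta/50)E_k$.*

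**Proof.** Let $u=g_k-g_{k-1}$. Monotonicity gives
$$0\le\langle u,y^k-y^{k-1}\rangle=\langle u,-d_{k-1}-u+\xi_k-\xi_{k-1}\rangle.$$
Since $g_k-p_{k-1}=d_{k-1}+u$ and $\|\xi_k\|\le\|u\|/4$,
$$\begin{aligned}\|g_k-p_{k-1}\|^2&\le\|d_{k-1}\|^2-\|u\|^2+2\langle u,\xi_k-\xi_{k-1}\rangle\\&\le\|d_{k-1}\|^2-\tfrac14\|u\|^2+4\|\xi_{k-1}\|^2\\&\le\|d_{k-1}\|^2-4\|\xi_k\|^2+4\|\xi_{k-1}\|^2.\end{aligned}$$
Add $\|p_{k-1}\|^2$ and apply the parallelogram law. The result is
$$E_{k-1}-E_k\ge\tfrac12\big(\|g_k-2p_{k-1}\|^2-\|g_k-2p_k\|^2\big).$$
The right side is nonnegative by (6). At a restart it exceeds $\frac12\omega^2\|g_k\|^2\ge\delta E_k/50$. ∎

**THEOREM 3.4.** *If $R\ge\operatorname{dist}(x^0,\Omega^*)$, then for every $N\ge0$, Algorithm 3.1 satisfies*

$$\|g_N\|\le R\,\min\Big\{\frac6{\sqrt{N+1}},\ \frac{40}{(N+1)\sqrt\delta}\Big\}. \tag{12}$$

**Proof.** The cycles divide $\{0,\dots,N\}$ into blocks. Number them backwards as $0,1,\dots,S$, and let $\ell_s$ be the length of block $s$. Put $q=1+\delta/50$. On block $s$, Lemma 3.3 and (11) give $\|p_k\|^2\ge q^sE_N/5$. Summing Lemma 3.1 over the blocks and applying the Cauchy–Schwarz inequality, we get
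$$R^2\ge\frac{E_N}{15}\sum_{s=0}^Sq^s\ell_s^2\ge\frac{E_N}{15}\,\frac{(N+1)^2}{\sum_{s=0}^Sq^{-s}}.$$
The sum in the denominator is at most $\min\{N+1,51/\delta\}$, and $\|g_N\|^2\le2E_N$. This proves (12). ∎

The method also adapts to an unknown error bound.

**Corollary 3.5.** *Suppose that $\operatorname{dist}(x^k,\Omega^*)\le\kappa\|g_k\|$ for all $k$, and let $0<\varepsilon\le1/2$. Then $\|g_k\|\le\varepsilon\|g_0\|$ after $O(\kappa\delta^{-1/2}\log(1/\varepsilon))$ iterations.*

**Proof.** By (5), $\kappa\ge3/4$. Suppose that the cycle starting at $a$ contains $k=a+2\ell-1$ with $\ell\ge1$, and put $i=a+\ell$. By (9), $\|p_i\|\le\frac32\|p_k\|$. Then (10), Theorem 3.2 and (7) give
$$\tfrac\ell2\|p_k\|\le\|x^i-x^{k+1}\|\le3\operatorname{dist}(x^i,\Omega^*)\le\tfrac{45}4\kappa\|p_k\|.$$
Hence cycles have length $O(\kappa)$. The proof of Theorem 3.4 applies from any restart $a$, with $R=\kappa\|g_a\|$. It shows that $\|g_k\|\le\|g_a\|/2$ for all $k\ge a+80\kappa/\sqrt\delta$. Iterating this proves the claim. ∎

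## 4. SOME PROFITABLE DIRECTIONS

Let $T$ be nonexpansive. The pairs $\big(\frac12(x+Tx),\frac12(x-Tx)\big)$ form the graph of a monotone mapping whose zeros are the fixed points of $T$. Therefore

$$g_k=\tfrac12(x^k-Tx^k) \tag{13}$$

satisfies (4) with $\xi_k=0$. Here $T$ is evaluated only at the iterates. This choice covers proximal point and Douglas–Rachford mappings.

Now consider (1), with $F$ monotone on $\Omega$ and $L$-Lipschitz on $\mathbb R^n$. Take $A=\beta F+N_\Omega$, and put $\Pi(w)=P_\Omega[x^k-\beta F(w)]$. Let $w^k$ minimize $\|w-\Pi(w)\|$ over the two points $x^k$ and $x^k-g_{k-1}$, choosing the first in case of a tie. Define

$$y^k=\Pi(w^k),\qquad g_k=x^k-y^k+\beta\big(F(y^k)-F(w^k)\big). \tag{14}$$

If $w^k=x^k$, this is the classical direction of [2,3]. Computing (14) takes three evaluations of $F$ and two projections.

**Lemma 4.1.** *The direction (14) satisfies (4), and $r(x^k)\le16L\|g_k\|$.*

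**Proof.** We have $x^k-\beta F(w^k)-y^k\in N_\Omega(y^k)$, so $g_k\in A(y^k)$. The error is $\xi_k=\beta(F(y^k)-F(w^k))$.

Let $g'\in\{0,g_{k-1}\}$, $w'=x^k-g'$ and $\nu=\|w'-\Pi(w')\|$. Then $\|w^k-y^k\|\le\nu$ and $\|\xi_k\|\le\nu/8$. Since $\Pi$ is $\frac18$-Lipschitz and $w'-y^k=g_k-g'-\xi_k$,
$$\nu\le\|w'-y^k\|+\tfrac18\|w^k-w'\|\le\tfrac98\|w'-y^k\|+\tfrac18\nu\le\tfrac98\|g_k-g'\|+\tfrac{17}{64}\nu.$$
Thus $\nu\le2\|g_k-g'\|$, which proves (4). For $g'=0$ we have $\nu=\beta r(x^k)$. ∎

Theorems 3.2 and 3.4 now give the upper bound.

**THEOREM 4.2.** *Let $F$ be monotone on $\Omega$ and $L$-Lipschitz on $\mathbb R^n$. Let $0<\delta\le1$ and $R\ge\operatorname{dist}(x^0,\Omega^*)$. Algorithm 3.1 with the direction (14) is $\delta$-contractive, and*
$$r(x^N)\le LR\,\min\Big\{\frac{96}{\sqrt{N+1}},\ \frac{640}{(N+1)\sqrt\delta}\Big\},\qquad\forall N\ge0.$$
*The same bound holds for $\operatorname{dist}(0,F(y^N)+N_\Omega(y^N))$ at the feasible point $y^N$.*

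## 5. A LOWER BOUND

In this section $\Omega=\mathbb R^n$ and $x^0$ is fixed. Let $\mathcal C(L,R)$ be the class of $(1/L)$-cocoercive mappings on $\mathbb R^n$ that have a zero in $\mathbb B(x^0,R)$. It is a subclass of the problems in Theorem 4.2.

A deterministic *method* assigns a sequence $x^0,x^1,\dots$ to each $F\in\mathcal C(L,R)$. It is *$\delta$-contractive* if every such sequence satisfies (2). For $\rho\ge1$, put
$$Y_k=\bigcup_{i\le k}\mathbb B\Big(x^i,\ \frac\rho L\max_{l\le i}\|F(x^l)\|\Big).$$
The method is *$\rho$-local* if every mapping in the class that agrees with $F$ on $Y_k$ produces the same $x^0,\dots,x^{k+1}$.

**Remarks.** A local method may know $L$, $R$, $\delta$ and $N$, and may use all values of $F$ on $Y_k$. No span condition is imposed. Locality prevents a method from holding its iterate still while an unrestricted method runs elsewhere.

The extragradient method, and Han's method with the direction of [2,3], are $1$-local when their trial stepsize is at most $1/L$. So is the method of Theorem 4.2. Indeed, for $\Omega=\mathbb R^n$ we have $\|g_0\|\le\frac98\beta\|F(x^0)\|$. Lemma 3.3 and (11) give $\|g_k\|\le2\|g_0\|$, so every trial point is within $\frac52\|g_0\|\le\|F(x^0)\|/L$ of its iterate.

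**THEOREM 5.1.** *There is an absolute constant $c_*>0$ with the following property. Let $0\le\delta\le1$, $\rho\ge1$, $N\ge1$ and $L,R>0$. Put $Q=\min\{\delta^{-1/2},N^{1/3}\}$, with $0^{-1/2}=\infty$, and let $n\ge4Q$. Then there is a single $F\in\mathcal C(L,R)$ on which every $\rho$-local $\delta$-contractive method satisfies*
$$\min_{0\le k\le N}\|F(x^k)\|\ge c_*\frac{LRQ}{\rho N}.$$

The hard mapping has a long integral curve in the unit ball. The values of $F$ near any initial part of the curve leave open the possibility of a solution just ahead. This forces a near-contraction method to take short steps almost parallel to $-F$. A weak attraction towards the curve then cancels the small deviations that (2) permits.

We start with a high-dimensional substitute for the plane rotation, built from the Jackson kernel.

**Lemma 5.2.** *Let $m\ge1$ be an integer and $n\ge4m$. There are a skew-symmetric $n\times n$ matrix $D$ with $\|D\|\le1$ and a unit vector $v$ such that $\chi(t)=\langle v,e^{-tD}v\rangle$ satisfies*
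$$\chi'(t)\le0\quad(0\le t\le2\pi m),\qquad\chi'(t)\le-t/64\quad(0\le t\le1).$$

**Proof.** Let $H_j=\max\{m-|j|,0\}$ for $j\in\mathbb Z$, and let $J=H*H$. Like $H$, the sequence $J$ is even and nonincreasing in $|j|$. It vanishes for $|j|\ge2m-1$. Thus $a_j=J_{j-1}-J_{j+1}\ge0$ for $j\ge1$, and
$$\sum_{j=1}^{2m}a_j\sin js=\sin s\sum_{j\in\mathbb Z}J_je^{ijs}=\sin s\,\Big(\frac{\sin(ms/2)}{\sin(s/2)}\Big)^4.$$
This is nonnegative on $[0,\pi]$. Its derivative at zero gives $\sum_j ja_j=m^4$.

Next, $J_{j+1}-2J_j+J_{j-1}=H_{j-m}-2H_j+H_{j+m}\ge-2m$. By evenness, $J_j-J_{j+1}\le(2j+1)m$ for $j\ge0$. Hence $a_j\le4mj$, and $Z=\sum_{j=1}^{2m}a_j/j\le8m^2$.

Let $D$ have the diagonal blocks $\frac j{2m}\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ for $1\le j\le2m$, and zeros elsewhere. Give $v$ the squared norm $a_j/(jZ)$ in block $j$. Then
$$-\chi'(t)=\frac1{2mZ}\sum_{j=1}^{2m}a_j\sin\frac{jt}{2m}.$$
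This proves the first assertion. For $t\le1$, the inequality $\sin s\ge s/2$ on $[0,1]$ gives $-\chi'(t)\ge m^2t/(8Z)\ge t/64$. ∎

From now on, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and may change between occurrences. Put
$$\mu=1/m,\qquad B=D+\mu I,\qquad\gamma(t)=e^{-tB}v,\qquad\mathcal I=[-1,m+1].$$
For $\tau\ge0$, write $\bar\tau=\min\{\tau,1\}$. Let $\sigma(\tau)=\tau$ if $\tau\le1$, and $\sigma(\tau)=\mu$ if $\tau>1$. Note that $\mu\bar\tau\le\sigma(\tau)$.

**Lemma 5.3.** *On $\mathcal I$ we have $\|\gamma'\|\ge c$ and $\|\gamma\|,\|\gamma'\|,\|\gamma''\|\le C$. For $s\le t$ in $\mathcal I$ and $\tau=t-s$,*

$$\|\gamma(t)-\gamma(s)\|\ge c\bar\tau,\qquad\langle\gamma'(s),\gamma(t)-\gamma(s)\rangle\ge c\,\sigma(\tau). \tag{15}$$

*For all $s,t\in\mathcal I$ and $w\perp\gamma'(s)$,*

$$|\langle w,\gamma(t)-\gamma(s)\rangle|\le C\|w\|\,\|\gamma(t)-\gamma(s)\|^2. \tag{16}$$

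**Proof.** The first bounds follow from $\mu t\in[-1,2]$, $\|B\|\le2$ and $\|Bv\|^2\ge-\chi''(0)\ge1/64$.

Since $\tau\le3m$, Lemma 5.2 gives $1-\chi(\tau)\ge\bar\tau^2/128$. From $\langle\gamma(s),\gamma(t)\rangle=e^{-\mu(s+t)}\chi(\tau)$ we obtain
$$\begin{aligned}\|\gamma(t)-\gamma(s)\|^2&\ge2e^{-\mu(s+t)}(1-\chi(\tau)),\\\langle\gamma'(s),\gamma(t)-\gamma(s)\rangle&=e^{-\mu(s+t)}\big[-\chi'(\tau)+\mu(e^{\mu\tau}-\chi(\tau))\big].\end{aligned}$$
These imply (15). By Taylor's formula and boundedness, the left side of (16) is at most $C\|w\|\min\{|t-s|,1\}^2$. Now use (15). ∎

Let $U$ be the set of points within distance $r_0$ of $\gamma([0,m])$, where $r_0$ is a sufficiently small absolute constant. For $x\in U$, let $\gamma(t(x))$ be a nearest point of $\gamma(\mathcal I)$, and put $b(x)=x-\gamma(t(x))$. By (15), $t(x)$ is interior to $\mathcal I$. Hence $b(x)\perp\gamma'(t(x))$.

For $x,y\in U$, put $\Gamma=\gamma(t(x))-\gamma(t(y))$. By (16),
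$$\langle x-y,\Gamma\rangle\ge(1-Cr_0)\|\Gamma\|^2\ge\tfrac12\|\Gamma\|^2.$$
Thus $t(x)$ is unique, and

$$\|\Gamma\|\le2\|x-y\|,\qquad\|b(x)-b(y)\|\le3\|x-y\|,\qquad\min\{|t(x)-t(y)|,1\}\le C\|x-y\|. \tag{17}$$

We use three further absolute constants, fixed in this order: a large $K\ge1$, a small $\theta\le1/K$, and a small $\varepsilon_0$. The constants $c$ and $C$ do not depend on them. Assume that

$$\eta=\theta\mu,\qquad0<h\le\varepsilon_0\mu^2,\qquad0\le\delta\le\varepsilon_0\mu^2. \tag{18}$$

The number $\zeta=K^2\varepsilon_0/\theta^2$ can be made as small as we wish. For $0\le M\le Kh/\eta$, (18) implies

$$K\eta\le1,\qquad Kh\le\zeta\eta,\qquad M\le\zeta\mu,\qquad KM\le\zeta,\qquad\delta M^2\le\zeta h^2. \tag{19}$$

On $U$ define

$$F(x)=Bx+\eta f(x),\qquad f(x)=\frac{b(x)}{\max\{\|b(x)\|,h\}}. \tag{20}$$

**Lemma 5.4.** *There is an absolute constant $C_0\ge1$ such that $c\le\|F\|\le C_0$ on $U$. Moreover, $F$ extends to an $h$-cocoercive mapping on $\mathbb R^n$ with $F(0)=0$.*

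**Proof.** The bounds follow from $F(x)=-\gamma'(t(x))+O(r_0+\theta)$.

The vector $f(x)$ is the projection of $b(x)/h$ onto the unit ball. Hence
$$\langle f(x)-f(y),b(x)-b(y)\rangle\ge h\|f(x)-f(y)\|^2.$$
By (16) and (17), $\langle f(x)-f(y),\Gamma\rangle\ge-C\|x-y\|^2$. For small $\theta$ it follows that
$$\langle F(x)-F(y),x-y\rangle\ge\tfrac\mu2\|x-y\|^2+\eta h\|f(x)-f(y)\|^2.$$
On the other hand, $\|F(x)-F(y)\|^2\le8\|x-y\|^2+2\eta^2\|f(x)-f(y)\|^2$. As $h\le\mu/16$ and $\eta\le1/2$, the mapping $F$ is $h$-cocoercive on $U$.

Finally, $\|x\|\ge e^{-1}-r_0$ on $U$, so
$$\langle F(x),x\rangle\ge\mu\|x\|^2-\eta\|x\|\ge c\mu\ge h\|F(x)\|^2.$$
Apply Lemma 2.2 with $z=0$. ∎

Fix such an extension. The next lemma is the main step.

**Lemma 5.5.** *There is an absolute constant $C_1\ge1$ with the following property. Assume (18) and $C_1hN\le m$. Let $x^0=v$, $R=4$ and $L=C_0\rho/h$. Then every $\rho$-local $\delta$-contractive method, applied to $F$, has $x^0,\dots,x^N\in U$.*

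**Proof.** Since $1/L\le h$, we have $F\in\mathcal C(L,R)$. Select *checkpoints* among $x^0,\dots,x^N$ as follows. Put $X_0=x^0$, and let $X_{s+1}$ be the first iterate after $X_s$ at distance at least $h$ from $X_s$, if there is one.

We prove by induction that the checkpoints lie in $U$ and that, with $t_s=t(X_s)$ and $b_s=b(X_s)$,

$$\|b_s\|\le2Kh,\qquad\|X_s-X_{s-1}\|\le C_1h,\qquad h/C_1\le t_s-t_{s-1}\le C_1h. \tag{21}$$

For $s=0$ only the first condition is required, and $b_0=0$, $t_0=0$.

If (21) holds up to $s$, then $0\le t_j\le m$ for $j\le s$. Hence the set $Y=\bigcup_{j\le s}\mathbb B(X_j,2h)$ lies in $U$. Every iterate before the next checkpoint is within $h$ of one of $X_0,\dots,X_s$. Thus the induction will prove the lemma.

Suppose that $X_{s+1}=x^{k+1}$ exists. Since $\rho C_0/L=h$, we have $Y_k\subseteq Y$. Write $X=X_s$ and $G=F(X)$. Call $z\in\mathbb B(X,1)$ *admissible* if it satisfies (3) on $Y$. For such a point, $\|z-x^0\|\le4$. By Lemma 2.2, some mapping in $\mathcal C(L,R)$ vanishes at $z$ and agrees with $F$ on $Y_k$. Locality and (2) then give

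$$\|X_{s+1}-z\|\le(1+\delta)\|X-z\|\qquad\text{for every admissible }z. \tag{22}$$

*Step 1: a family of admissible points.* Let $y\in\mathbb B(X_j,2h)$ with $j\le s$, and put $\tau=t_s-t_j\ge0$. By (19) and (20),
$$F(y)=-\gamma'(t_j)+O(\eta),\qquad X-y=\gamma(t_s)-\gamma(t_j)+b_s-b_j+O(h).$$
In particular, $\|X-y\|\le C(\bar\tau+Kh)$. We also have $\langle\gamma'(t_j),b_j\rangle=0$ and
$$\langle\gamma'(t_j),b_s\rangle=\langle\gamma'(t_j)-\gamma'(t_s),b_s\rangle=O(Kh\bar\tau).$$
Using (15), (19) and $\eta\bar\tau\le\theta\sigma(\tau)$, we find, for small $\theta$,
$$\langle F(y),y-X\rangle-h\|F(y)\|^2\ge c\,\sigma(\tau)-C\eta\bar\tau-Ch\ge\tfrac c2\,\sigma(\tau)-Ch.$$

Consequently, there are absolute constants $\alpha>0$ and $c_2\in(0,1]$ such that every $z$ with

$$\langle G,X-z\rangle\ge\alpha h,\qquad\|X-z\|\le M \tag{23}$$

satisfies
$$\langle F(y),y-z\rangle-h\|F(y)\|^2\ge c_2(\sigma(\tau)+h)-M\|F(y)-G\|.$$
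Take $M=\Lambda h/\eta$ with $c_2/4\le\Lambda\le K$. By (19), $M\le1$ and
$$M\|B(y-X)\|\le CM(\bar\tau+Kh)\le C\zeta(\sigma(\tau)+h).$$
For small $\zeta$, all points in (23) are therefore admissible, provided that

$$\Lambda h\,\|f(y)-f(X)\|\le\tfrac12c_2(\sigma(\tau)+h)\qquad\text{for all such }j,y. \tag{24}$$

Since $\|f\|\le1$, condition (24) always holds for $\Lambda=c_2/4$.

*Step 2: the step is short and almost parallel to $-G$.* Let $\Lambda\in[c_2/4,K]$ satisfy (24). Write
$$u=X-X_{s+1}=\lambda G+u_\perp,\qquad u_\perp\perp G.$$
Choose $w\perp G$ with $\|w\|=M/2$ and $\langle w,u_\perp\rangle=M\|u_\perp\|/2$. Put $z=X-\alpha hG/\|G\|^2+w$. Since $M\ge c_2h/(4\theta)$, this point satisfies (23) for small $\theta$. Squaring (22) gives
$$\|u\|^2+M\|u_\perp\|\le2\alpha h\lambda+3\delta M^2.$$
By (19), $3\delta M^2\le h^2/2\le\|u\|^2/2$. Thus
$$\tfrac12\|u\|^2+M\|u_\perp\|\le2\alpha h\lambda\le Ch\|u\|.$$
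Since $\|u\|\ge h$, we conclude that

$$\|u\|\le Ch,\qquad ch\le\lambda\le Ch,\qquad\|u_\perp\|\le C\eta h/\Lambda. \tag{25}$$

*Step 3: progress along the curve.* Use (25) with $\Lambda=c_2/4$. Then $X_{s+1}\in U$ and $\|b_{s+1}\|\le\|b_s\|+\|u\|\le CKh$. By (17), $|t_{s+1}-t_s|\le Ch$. We compute $\langle\gamma'(t_s),X_{s+1}-X\rangle$ in two ways. The decomposition $x=\gamma(t(x))+b(x)$ gives the left side, and $\gamma'(t_s)=-G+O(\eta)$ gives the right side, of
$$(t_{s+1}-t_s)\|\gamma'(t_s)\|^2+O(Kh^2)=\lambda\|G\|^2+O(\eta h).$$
Hence $t_{s+1}-t_s\ge ch$.

The estimates so far used only $\|b_j\|\le2Kh$ and $0\le t_j\le t_s\le m$, so their constants do not depend on $C_1$. We may therefore fix $C_1$, independently of $K$, so that the last two conditions in (21) hold for $s+1$.

*Step 4: the iterates cannot leave the curve.* If $\|b_s\|<Kh$, then $\|b_{s+1}\|\le Kh+Ch\le2Kh$ for large $K$.

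Suppose that $\|b_s\|\ge Kh$. By the definition of $f$ and (17),
$$\|f(y)-f(X)\|\le\frac{2\|b(y)-b_s\|}{\|b_s\|}\le\frac{6\|y-X\|}{Kh}.$$
By (21), $\|y-X\|\le2h+C_1^2\tau$. Thus (24) holds for $\tau\le1$ with
$$\Lambda=\frac{c_2K}{24C_1^2},$$
which lies in $[c_2/4,K]$ for large $K$. It also holds for $\tau>1$, where its left side is at most $2Kh\le2\zeta\mu$. We can now use (25) with this larger $\Lambda$.

Since $G=-\gamma'(t_s)+Bb_s+\eta b_s/\|b_s\|$, Taylor's formula gives
$$X_{s+1}=\gamma(t_s+\lambda)+\Big(1-\frac{\lambda\eta}{\|b_s\|}\Big)b_s-u_\perp+O(Kh^2).$$
Here $t_s+\lambda\in\mathcal I$ and $\lambda\eta\le\|b_s\|$. Therefore
$$\|b_{s+1}\|\le\|b_s\|-c\eta h+\frac{CC_1^2}{K}\,\eta h+C\zeta\eta h\le\|b_s\|,$$
provided that $K$ is large and $\zeta$ is small. This completes the induction. ∎

**Proof of Theorem 5.1.** Translations and rescalings of $x$, and rescalings of $F$, preserve locality, condition (2) and the ratio $\|F(x^k)\|/(LR)$. We may therefore choose convenient values of $x^0$, $L$ and $R$. We may also assume $\varepsilon_0\le1/C_1$.

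First let $\delta\le\varepsilon_0$. Put
$$m=\big\lfloor\min\{(\varepsilon_0/\delta)^{1/2},N^{1/3}\}\big\rfloor,\qquad h=\varepsilon_0m/N.$$
Then $1\le m\le Q$ and $m\ge\frac12\sqrt{\varepsilon_0}\,Q$. Since $m^3\le N$, condition (18) holds. Also $C_1hN\le m$. By Lemmas 5.4 and 5.5, for all $k\le N$,
$$\frac{\|F(x^k)\|}{LR}\ge\frac{ch}{4C_0\rho}\ge\frac{c\,\varepsilon_0^{3/2}}{8C_0}\cdot\frac Q{\rho N}.$$

Now let $\delta>\varepsilon_0$, so that $Q\le\varepsilon_0^{-1/2}$. Take $x^0=0$, $\ell=R/(4N)$ and $\varepsilon=L\ell/(\rho+1)$. Let $e_1$ be the first coordinate vector. For $0\le t\le R$, the mapping
$$F_t(x)=\max\{-\varepsilon,\,L(x_1-t)\}\,e_1$$
belongs to $\mathcal C(L,R)$. Run the method on $F=F_R$. We claim that $x^k_1\le3k\ell$ for $k\le N$.

Suppose this holds up to some $k<N$. Let $x^i$ have the largest first coordinate among $x^0,\dots,x^k$, and put $z=x^i+\ell e_1$. Then $0\le z_1\le R$, and $F_{z_1}$ vanishes at $z$ and agrees with $F$ on $Y_k$. By (2), $\|x^{k+1}-z\|\le2\ell$, which proves the claim. Hence $\|F(x^k)\|=\varepsilon\ge LR/(8\rho N)$ for all $k\le N$. ∎

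Combining the two bounds gives the optimal rate.

**Corollary 5.6.** *Let $0<\delta\le1$, $N\ge\delta^{-3/2}$ and $n\ge4\delta^{-1/2}$. Consider problems in $\mathbb R^n$ with a solution in $\mathbb B(x^0,R)$.*

*(a) For monotone $L$-Lipschitz equations, the best worst-case value of $\|F(x^N)\|$ among deterministic $\rho$-local $\delta$-contractive methods is $\Theta(LR/(N\sqrt\delta))$. The constants depend only on $\rho\ge1$.*

*(b) For nonexpansive mappings $T$, the best worst-case value of $\|x^N-Tx^N\|$ among deterministic $\delta$-contractive methods that evaluate $T$ only at their iterates is $\Theta(R/(N\sqrt\delta))$. The constants are absolute.*

**Proof.** Here $Q=\delta^{-1/2}$. Part (a) follows from Theorems 4.2 and 5.1. For (b), use Theorems 3.2 and 3.4 with the direction (13), and Theorem 5.1 with $F=I-T$, $L=2$ and $\rho=1$. ∎

## 6. CONCLUSIONS

For monotone Lipschitz variational inequalities, any fixed relaxation of the contraction property permits the accelerated residual rate. If the distance to a solution may never grow by more than the factor $1+\delta$, the rate $LR/(N\sqrt\delta)$ is attained with a short recurrence. For $N\ge\delta^{-3/2}$ and $n\ge4\delta^{-1/2}$, no deterministic local method with this property improves on that order.

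The case $\delta=0$ of Theorem 5.1 also limits the approach of [4]. No deterministic, locally computed choice of the added vector can preserve exact contraction and give the iterates a dimension-free $O(1/N)$ residual. Our bounds do not match in general for $N<\delta^{-3/2}$. For exact contraction, they place the optimal dimension-free order between $N^{-2/3}$ and $N^{-1/2}$.
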